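\documentclass[preprint,amsmath,amssymb,pre,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\off}{\operatorname{off}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\da}{d_{\mathrm a}}
\newcommand{\dd}{d_{\mathrm d}}
\newcommand{\wm}{w_{\max}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\fg}{\mathfrak g}
\newcommand{\assume}[2]{\par\vspace{0.1in}\noindent
\fbox{\begin{minipage}{0.97\linewidth}\textbf{#1} #2\end{minipage}}
\par\vspace{0.1in}}

\begin{document}
\title{Universal rewiring by two input fibres in linear networks with
balanced STDP and unequal, nonzero axonal and dendritic delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under balanced spike-timing dependent plasticity (STDP), synapses drift only
when firing rates fluctuate. We ask which changes of connectivity such
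fluctuations can produce. The setting is a stable, all-to-all network of $N$
linear rate neurons with slow plasticity, bounded weights and no
self-connections. All synapses share an axonal and a dendritic delay, which
are positive and unequal. The network receives two plastic input fibres. The
first has known, distinct, positive weights, and the second starts with zero
weights. We prove that for every Lipschitz vector field on the space of
recurrent weights, a finite sequence of pure tones on these fibres makes STDP
reproduce the flow of that field, at any given time and to any accuracy. The
same sequence works for every initial recurrent connectivity. A stimulus can
therefore write any network, change one synapse while sparing the others, or
carry out gradient descent on a prescribed smooth loss, without observing the
network. The tones lie in a bounded band that does not depend on $N$, the task
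or the accuracy. One fibre suffices if the band is unrestricted. In contrast,
for the usual exponential window with $\tau\le\tau_+\le\tau_-$, a monotonicity
law rules out such control when the dendritic delay vanishes or the tones are
too slow. We give no bound on the duration of the stimulus and no numerical
value for the band.
\end{abstract}
\maketitle

\section{Introduction}

A plasticity rule turns the statistics of activity into connectivity. For
spike-timing dependent plasticity (STDP), averaging over the fast neuronal
dynamics gives the drift of each synapse \cite{kempter}, and this has been
used to predict the structures that given inputs produce in recurrent networks
\cite{gilson,ocker,burak}. Devalle and Roxin \cite{devalle} studied a balanced
rule, whose window has zero integral, so that all rewiring comes from
fluctuations of the rates. They obtained the phase diagram for two linear
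neurons, and found in simulations that phase-shifted oscillations build
clusters and hierarchies in larger networks. Their work invites the converse
question of how flexible this rewiring is. Which changes can fluctuating input
produce in a network of any size, and how many input channels does it take?

Parts of this question have been studied in connection with brain stimulation.
Oscillations select synapses according to their axonal delays \cite{kerr}, and
the difference between axonal and dendritic delays decides which two-neuron
motifs survive \cite{madadi17}. Phase-shifted or spike-triggered stimulation
changes the mean coupling between stimulated populations
\cite{kromer,madadi23,lajoie}, and periodic protocols have been designed for
tree networks \cite{skycak}. Closest in aim is the work of Borra, Cocco and
Monasson \cite{borra}. They steer a Hebbian rate network towards a task by
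alternately estimating its connectivity and numerically optimizing a spatial
pattern of stimulation. These studies do not show that a fixed number of
channels can control all $N(N-1)$ synapses of a recurrent network.

Here we prove that two channels are enough, in the linear model of
Ref.~\cite{devalle} with positive and unequal axonal and dendritic delays
added. The channels are plastic fibres, one with known, distinct, positive
weights and one with initially zero weights. A sequence of tones on these
fibres can make slow, balanced STDP approximate the flow of any Lipschitz
equation $\dot W=F(W)$ for the recurrent weights. The sequence is fixed in
advance and works for all initial $W$ at once. Its frequencies stay below a
bound set by the membrane time constant, the delays and the window, whatever
the size of the network. For exponential windows we also prove that the
dendritic delay cannot be dispensed with.

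Moving all initial states with one control is the subject of ensemble control
theory, and we borrow from it the use of Lie brackets to generate polynomial
vector fields \cite{khaneja,cuchiero,agrachev}. Three things have to be
established before that method gives our result. First, the control is a power
spectrum and cannot be negative, so it is not evident that any change can be
undone. Second, reversibility must be obtained within one band for all $N$.
Third, the vector fields are dictated by STDP, and their Lie algebra has to be
determined.

\section{General network model}

\subsection{Firing rate formulation with two input fibres}

There are $N\ge2$ neurons, with rates obeying
\begin{equation}
\tau\dot r_i(t)=-r_i(t)+\sum_{j\ne i}w_{ij}r_j(t-d)
+v_i\nu_1(t-d)+u_i\nu_2(t-d)+I_i .
\label{eq:rate}
\end{equation}
The $I_i\ge0$ are constants, and $\nu_1,\nu_2$ are the rates of the two
fibres. The delay $d=\da+\dd$ has an axonal and a dendritic part. The weights
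$w_{ij}$, $v_i$ and $u_i$ are all plastic and confined to $[0,\wm]$. We assume
$N\wm<1$, which makes the rates stable. Let $\cW$ be the box of admissible
matrices $W=(w_{ij})$, with zero diagonal. For vectors and matrices, $|\cdot|$
is the largest modulus of an entry.

A \emph{tone} $(\omega,a,b)$, with $\omega>0$ and $a,b\in\{0,1\}$, is the
input
\[
\nu_1=\nu_0+a\sigma\cos\omega t,\qquad \nu_2=\nu_0+b\sigma\cos\omega t .
\]
The amplitude $\sigma\in(0,\nu_0]$ is fixed and may be arbitrarily small. A
\emph{protocol} is a finite sequence of tones with prescribed durations.

Neurons and fibres emit Poisson spikes at their current rates. A presynaptic
spike reaches the synapse after a time $\da$, and a postsynaptic spike after
$\dd$. Every pair of spikes changes the weight by $\epsilon A(T)$, where $T$
is the postsynaptic minus the presynaptic arrival time. The change is made at
the later arrival, and the weight is then clipped to $[0,\wm]$.

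\assume{Mathematical assumption: Balanced window.}{The window is bounded,
decays exponentially in $|T|$, and has $\int A=0$. Its transform
$\hat A(\omega)=\int A(T)e^{i\omega T}dT$ is nonzero for large $\omega$, and
$\hat A/|\hat A|$ converges as $\omega\to+\infty$. These conditions are in
force throughout. They hold for the exponential window of
Ref.~\cite{devalle}, which equals $A_+e^{-T/\tau_+}$ for $T>0$ and
$-A_-e^{T/\tau_-}$ for $T<0$, with $A_+\tau_+=A_-\tau_->0$. For that window
\begin{equation}
\hat A(\omega)=A_+\tau_+\,
\frac{i\omega(\tau_++\tau_-)}{(1-i\omega\tau_+)(1+i\omega\tau_-)} .
\label{eq:window}
\end{equation}}

\subsection{Averaged equations for slow plasticity}

Define
\[
z(\omega)=(1+i\omega\tau)e^{i\omega d},\qquad
K(\omega)=\hat A(\omega)e^{i\omega(\da-\dd)} .
\]
With the weights frozen, the periodic response to a tone is
$r=\bar r+\sigma\re(\rho e^{i\omega t})$, where $\rho=(z-W)^{-1}(av+bu)$. The
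mean rate of change of $w_{ij}$ is then
\[
\epsilon\int A(T)\,\big\langle r_j(t-\da)\,r_i(t+T-\dd)\big\rangle_t\,dT
=\tfrac12\epsilon\sigma^2\re(K\rho_i\bar\rho_j).
\]
The mean rates $\bar r$ drop out because the window is balanced. In the slow
time $t_s=\epsilon\sigma^2t/2$ we obtain
\begin{equation}
\dot W=\off\re(K\rho\rho^*),\qquad
\dot v=a\re(K\rho),\qquad
\dot u=b\re(K\rho),
\label{eq:avg}
\end{equation}
where $\off$ sets the diagonal to zero. A weight at a bound stays there as
long as its drift points outwards. We write $\Phi_F^t$ for the flow of a
vector field $F$ clipped in this way. Durations of tones are measured in slow
time.

The theorems below concern Eqs.~\eqref{eq:avg}. The following statement,
proved in Appendix A, transfers them to the model with spikes.

\begin{proposition}\label{prop:avg}
Fix the network parameters, a protocol, and a bounded nonnegative history of
the rates, with no spikes before time zero. As $\epsilon\to0$, the weights of
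the spiking model converge in probability to the clipped solution of
Eqs.~\eqref{eq:avg}, uniformly over the protocol and over the initial weights.
\end{proposition}

\section{Fast oscillatory drive}

\assume{Physiological assumption: Two delays.}{All synapses have the same pair
of delays, and in this section
\begin{equation}
\da>0,\qquad \dd>0,\qquad \da\ne\dd .
\label{eq:delays}
\end{equation}
Transmission depends on the sum of the delays, and plasticity on their
difference. Condition \eqref{eq:delays} says that the ratio
$\alpha=(\da-\dd)/d$ satisfies $0<|\alpha|<1$, so that it is not an integer.}

\begin{theorem}[Two fibres, fixed band]\label{thm:two}
Assume \eqref{eq:delays}. There is a frequency $\Omega<\infty$, depending only
on $\tau$, $\da$, $\dd$ and $A$, with the following property. Let $N\ge2$ and
$N\wm<1$, and let $v^0\in(0,\wm]^N$ have pairwise distinct entries. Let $F$ be
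a Lipschitz vector field on $\cW$, and let $t_*,\eta>0$. Then there is a
protocol with all frequencies at most $\Omega$ which, for every $W^0\in\cW$,
carries the state $(W,v,u)=(W^0,v^0,0)$ to within $\eta$ of
\[
\big(\Phi_F^{t_*}(W^0),\;v^0,\;0\big).
\]
\end{theorem}

\begin{theorem}[One fibre]\label{thm:one}
Under the same assumptions, the same conclusion holds for a protocol that
modulates only the first fibre, provided that no bound is imposed on its
frequencies.
\end{theorem}

The proofs are in Appendices B and C. Three choices of $F$ illustrate the
result.

\textit{Overwriting.} Take $F(W)=W^*-W$ and $t_*$ large. One stimulus then
brings every initial connectivity close to an arbitrary target $W^*\in\cW$.
The target may have graded weights, and may contain assemblies, chains or
cycles in any combination.

\textit{Editing.} Take $F$ equal to a constant matrix $\Delta$, and $t_*=1$.
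The stimulus adds $\Delta$ to whatever is stored, up to clipping. In
particular it can change one chosen synapse and return all others to within
$\eta$ of their unknown initial values, although the input reaches every
neuron.

\textit{Running another learning rule.} Take $F=-\nabla\mathcal L$ for a
smooth loss $\mathcal L$. The local STDP rule then produces the outcome of
projected gradient descent on $\mathcal L$, even if the gradient at one
synapse depends on all the others.

The conditions on $v^0$ are necessary. Suppose that we start from $W^0=0$ and
$u=0$. If $v_i^0=v_j^0$, the equations are symmetric under exchange of $i$ and
$j$, so that $w_{ij}=w_{ji}$ at all times. If $v_i^0=0$, then $\rho_i$ remains
zero and no synapse onto neuron $i$ changes. Nor can the condition
$\da\ne\dd$ simply be dropped. If $\da=\dd$ and $\tau_+=\tau_-$ in
Eq.~\eqref{eq:window}, then $K$ is imaginary and the drifts of $w_{ij}$ and
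$w_{ji}$ are opposite. Their sum then never falls below the smaller of its
initial value and $\wm$.

\subsection{How the protocol works}

Expanding the response over paths in the network, as in Ref.~\cite{burak},
writes the drift caused by the first fibre as a sum of the fields
\begin{equation}
X_{kl}(W)=\off\big[(W^kv^0)(W^lv^0)^{\mathsf T}\big],\qquad k,l\ge0 .
\label{eq:Xkl}
\end{equation}
As a function of $\omega$, the coefficient of $X_{kl}$ oscillates with phase
$(\alpha+l-k)\omega d$. Since $\alpha$ is not an integer, every coefficient
keeps changing sign. We show that mixtures of tones can therefore approximate
each of $X_{kl}$ and $-X_{kl}$ separately, at the price of ever higher
frequencies.

The second fibre removes this price by acting as a temporary store. A brief
joint stimulation copies a small multiple of a vector such as $W^kv^0$ into
its weights $u$. The second fibre is then driven alone, with a spectrum that
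changes $W$ and leaves $u$ exactly constant. Four such \emph{holding spectra}
serve for networks of every size.

Finally, the Lie brackets of the $X_{kl}$ generate all polynomial vector
fields. Here the absence of self-connections matters. The matrix $X_{00}$
differs from a matrix of rank one by the diagonal entries $-(v_i^0)^2$, and
these distinct numbers allow the neurons to be addressed individually.

\section{Slow oscillatory drive}

For slow tones, or without a dendritic delay, some changes are irreversible.
Let
\[
Q_i=v_i^2+u_i^2+\sum_{j\ne i}w_{ij}^2
\]
measure the total strength of the synapses onto neuron $i$.

\begin{theorem}\label{thm:slow}
Take the exponential window with $\tau\le\tau_+\le\tau_-$, and any delays
$\da,\dd\ge0$. If every tone of a protocol satisfies $\omega\dd\le\pi/4$, then
for all $i$ and all times
\[
Q_i(t_s)\ge\min\{Q_i(0),\wm^2\}.
\]
\end{theorem}

\begin{proof}
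While $Q_i<\wm^2$, no synapse onto $i$ is at the upper bound. Clipping at the
lower bound does not affect $\dot Q_i$, since the weight concerned is zero.
Using $W\rho+av+bu=z\rho$ in Eqs.~\eqref{eq:avg}, we find
\[
\tfrac12\dot Q_i=\re\Big[K\rho_i\,\overline{(W\rho+av+bu)_i}\Big]
=|\rho_i|^2\re(K\bar z).
\]
By Eq.~\eqref{eq:window}, $K\bar z$ has argument $\vartheta-2\omega\dd$, where
\[
\vartheta=\frac\pi2+\arctan\omega\tau_+-\arctan\omega\tau_--\arctan\omega\tau .
\]
The ordering of the time constants gives $0<\vartheta<\pi/2$. Hence
$\re(K\bar z)>0$ when $2\omega\dd\le\pi/2$, and $Q_i$ cannot decrease while it
is below $\wm^2$.
\end{proof}

This is a recurrent counterpart of the growth of the weight norm under the
plain Hebbian rule \cite{oja}. It prevents the flow of $F=-W$ from being
reproduced for long times. Indeed, take a neuron with $v_i^0<\wm$ and a
nonzero row of $W^0$. That flow would bring $Q_i$ close to $(v_i^0)^2$, which
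is below the bound.

For these windows, the conclusions of Theorems~\ref{thm:two} and \ref{thm:one}
therefore fail when $\dd=0$, and otherwise $\Omega>\pi/(4\dd)$. The time
constants of Ref.~\cite{devalle} have the required ordering. With
$\dd=1$\,ms, universal rewiring then needs tones above $125$\,Hz.

\section{Discussion}

In a linear network with delays satisfying \eqref{eq:delays}, slow balanced
STDP places no restriction on the connectivity that can be written. Two fibres
with suitable initial weights select the outcome, and they can also select the
effective learning rule. Neither the number of fibres nor the bandwidth grows
with the number of synapses. Balance is used throughout the construction. It
ensures that weak modulation does not have to compete with a drift due to the
mean rates, and that the weights of an unmodulated fibre do not drift.

\textit{Fast drive:} Theorems~\ref{thm:two} and \ref{thm:one} are existence
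results. The proof gives no numerical value for $\Omega$. It also involves
nested limits, so the protocols may be extremely long and the learning rate
required by Proposition~\ref{prop:avg} very small. The design uses the model
parameters and $v^0$, although it does not use $W^0$. We have not decided
whether one fibre suffices within a fixed band. Purely dendritic delays, and
equal delays with $\tau_+\ne\tau_-$, also remain open.

\textit{Slow drive:} Theorem~\ref{thm:slow} applies to neurons whose
fluctuating input arrives entirely through plastic synapses. It is consistent
with the depression found without delays in Ref.~\cite{devalle}, where each
neuron has its own non-plastic drive. Together, the theorems suggest a
function for dendritic delay: it can make rewiring reversible in neurons that
have no such drive.

Nonlinear neurons, delays that vary between synapses, and the additional
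correlations that arise when spikes themselves drive the postsynaptic rate all
lie outside the model treated here.

\section*{Appendix A: Clipped flows and slow plasticity}

Let $\xi$ be a path in a box, obtained from $\xi^0$ by adding the increments
of a function $U$ with $U(0)=0$ and clipping each coordinate. Then
$\xi=\Gamma(\xi^0+U)$, where $\Gamma$ is the two-sided Skorokhod map applied
to each coordinate. On right-continuous paths with left limits, $\Gamma$ is
Lipschitz in the uniform norm, with a constant $C_0$ independent of the time
interval \cite{kruk}.

\begin{lemma}\label{lem:stab}
Let $f$ be a $\Lambda$-Lipschitz vector field on the box, which may change at
finitely many times. Suppose that $\xi=\Gamma(\xi^0+U)$ and that
$|U(t)-\int_0^tf(\xi(s))ds|\le\gamma$ on $[0,t_*]$. Then, on that interval and
for any $\xi^1$ in the box,
\[
|\xi(t)-\Phi_f^t(\xi^1)|\le
C_0\big(\gamma+|\xi^0-\xi^1|\big)e^{C_0\Lambda t_*}.
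\]
\end{lemma}

\begin{proof}
The largest distance $D(t)$ up to time $t$ satisfies
$D(t)\le C_0(\gamma+|\xi^0-\xi^1|+\Lambda\int_0^tD)$. Apply Gronwall's
inequality.
\end{proof}

We use three consequences, each uniform in the initial state. Clipped flows
are continuous maps. If Lipschitz fields converge uniformly to a Lipschitz
field, their clipped flows converge. Finally,
$(\Phi_{f_2}^{t/n}\circ\Phi_{f_1}^{t/n})^n\to\Phi_{f_1+f_2}^t$.

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Since $N\wm<1$, all rates stay in a fixed interval $[0,r_{\max}]$. Construct
the spike trains by thinning independent Poisson processes of rate $r_{\max}$.
Let $\xi=(W,v,u)$, let $U$ be the sum of the unclipped changes, and let $f$ be
the field \eqref{eq:avg} of the current tone.

Cut physical time into blocks of length $\ell\ge1$. The protocol occupies
$O(1/(\epsilon\ell))$ blocks. Let $V_n$ be the total variation of $U$ in block
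$n$. Domination by the Poisson processes and the decay of $A$ give
$\mathbb EV_n^2=O_\ell(\epsilon^2)$, and so
$\mathbb E\max_nV_n^2=O_\ell(\epsilon)$. We may therefore ignore motion within
a block, and the finitely many blocks in which the tone changes.

Let $Y_n$ be the sum of $\epsilon A$ over the pairs whose spikes are both
emitted in block $n$. It differs from the increment of $U$ only through pairs
whose emission and arrival times straddle an end of the block. Since
$\int(1+|T|)|A(T)|dT<\infty$, the difference is $O(\epsilon)$ in $L^1$,
uniformly in $\ell$.

Within the block, compare with a network whose weights are frozen at their
values $\xi_n$ at the start of the block. Give it the same rate history and
the same thinning variables, and let $Y_n'$ be its version of $Y_n$. By
Gronwall's inequality the rates of the two networks differ by $O_\ell(V_n)$.
Their spikes therefore agree with probability $1-O_\ell(\epsilon)$, and the
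Cauchy--Schwarz inequality gives
$\mathbb E|Y_n-Y_n'|=O_\ell(\epsilon^{3/2})$.

Given the past, the frozen spike trains are independent Poisson processes with
deterministic rates. These rates approach the periodic response exponentially
fast, uniformly in the weights, by Halanay's inequality \cite{halanay} and
$N\wm<1$. The calculation leading to Eqs.~\eqref{eq:avg} then gives
\[
\mathbb E[Y_n'\mid\text{past}]
=\tfrac12\epsilon\sigma^2\ell f(\xi_n)+O(\epsilon),
\]
uniformly in $\ell$. The error collects the transient, the ends of the block
and an incomplete period. The centred $Y_n'$ are martingale differences with
total variance $O_\ell(\epsilon)$. Summing over blocks and using Doob's
inequality,
\[
\limsup_{\epsilon\to0}\;\mathbb E\sup_t
\Big|U(t)-\tfrac12\epsilon\sigma^2\int_0^tf(\xi(s))ds\Big|=O(1/\ell).
\]
All estimates are uniform in the initial weights. Since $\ell$ is arbitrary,
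Lemma~\ref{lem:stab} completes the proof.
\end{proof}

\section*{Appendix B: Input spectra}

From now on we assume \eqref{eq:delays}. A \emph{spectrum} is a finite
nonnegative measure $\mu$ on a compact interval of frequencies on which
$|z|>2$. Applying it with given $(a,b)$ means following the field
\eqref{eq:avg} integrated against $\mu$. By the consequences of
Lemma~\ref{lem:stab}, alternation among finitely many tones from the support
of $\mu$ approximates this flow uniformly. We may therefore use spectra as
steps of a protocol.

For real power series $p=\sum p_kx^k$ and $q=\sum q_{kl}x^ky^l$, put
\[
\|p\|_R=\sum|p_k|R^k,\qquad \|q\|_R=\sum|q_{kl}|R^{k+l},
\]
and for a real vector $\beta$ put
\[
X_q(W,\beta)=\off\sum_{k,l}q_{kl}(W^k\beta)(W^l\beta)^{\mathsf T}.
\]
On $\cW$ we have $|W\beta|\le N\wm|\beta|$. Hence
$|p(W)\beta|\le\|p\|_1|\beta|$ and $|X_q(W,\beta)|\le\|q\|_1|\beta|^2$. When
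these norms are finite, both expressions are Lipschitz in $(W,\beta)$ for
bounded $\beta$. Define
\[
p_\omega=\sum_{k\ge0}\re(Kz^{-k-1})\,x^k,\qquad
q_\omega=\sum_{k,l\ge0}\re(Kz^{-k-1}\bar z^{-l-1})\,x^ky^l ,
\]
and let $p_\mu,q_\mu$ be their integrals against $\mu$. With $\beta=av+bu$,
expansion of $(z-W)^{-1}$ turns Eqs.~\eqref{eq:avg} into
\begin{equation}
\dot W=X_{q_\mu}(W,\beta),\qquad
\dot v=a\,p_\mu(W)\beta,\qquad
\dot u=b\,p_\mu(W)\beta .
\label{eq:symbols}
\end{equation}
The series $p_\mu$ and $q_\mu$ do not involve $N$, and neither does the rest
of this appendix.

\subsection*{Approximation with unrestricted frequencies}

\begin{lemma}\label{lem:dense}
Let $R\ge2$. The pairs $(p_\mu,q_\mu)$, for spectra $\mu$ with finite support
in $\{|z|>R\}$, are dense in the space of pairs of real series with norm
$\|p\|_R+\|q\|_R$.
\end{lemma}

\begin{proof}
These pairs form a convex cone. If it is not dense, the Hahn--Banach theorem
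gives a nonzero continuous functional that is nonnegative on it. That is,
there are real numbers $c_{kl}=O(R^{k+l})$, with $k\ge1$ and $l\ge0$ and not
all zero, such that
\[
\sum c_{kl}\re(Kz^{-k}\bar z^{-l})\ge0\qquad\text{whenever }|z|>R .
\]
Let $m$ be the least value of $k+l$ with $c_{kl}\ne0$. As $\omega\to\infty$,
we have $z/|z|=ie^{i\omega d}+o(1)$ and
$K/|K|=\kappa_0e^{i\alpha\omega d}+o(1)$, with $|\kappa_0|=1$. Multiply the
inequality by $|z|^m/|K|$. The terms with $k+l>m$ contribute $O(1/|z|)$, and
so
\[
B(\omega):=\re\sum_{k+l=m}c_{kl}\,\kappa_0\,i^{\,l-k}
e^{i(\alpha+l-k)\omega d}\ge-o(1).
\]
The numbers $\alpha+l-k$ in this sum are distinct and nonzero. No two are
opposite, since the integers $l-k$ all have the parity of $m$ and $2\alpha$ is
not an even integer. Thus $B$ is bounded, with mean zero and positive mean
square on $[0,\infty)$. But $B\ge-o(1)$ implies that $|B|$ has the same mean
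as $B$. This mean is zero, so the mean square vanishes, a contradiction.
\end{proof}

\subsection*{Exact control of the input weights in a fixed band}

\begin{lemma}\label{lem:exact}
There are a compact interval $J$ on which $|z|>2$, and constants $R\ge2$ and
$C$, such that every real series $p$ with $\|p\|_R<\infty$ equals $p_\mu$ for
some spectrum $\mu$ on $J$ of total mass at most $C\|p\|_R$.
\end{lemma}

\begin{proof}
\textit{Choice of the band.} Let $\theta(\omega)=\omega d+\arctan\omega\tau$,
which is an increasing argument of $z$. For large $\omega$, $K$ has a
continuous argument of the form $\alpha\theta+\varphi_0+o(1)$.

By Dirichlet's approximation theorem there are arbitrarily large integers $L$
with $|L\alpha-j|<1/8$ for some integer $j$. Since $\alpha<1$, we can fix such
a pair with $j<L$. Since $\alpha$ is not an integer, there are infinitely many
$n\ge1$ for which $\varphi_0+n\pi\alpha$ is within $\pi/4$ of $\pi\mathbb Z$.
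Fix a large one, and let $J$ be the interval on which
$n\pi\le\theta\le(n+L)\pi$. On $J$ put
$\zeta=|z|^{1/L}e^{i(\theta-n\pi)/L}$. Then
\begin{equation}
z=(-1)^n\zeta^L,\qquad
K=\pm|K|\,(\zeta/|\zeta|)^je^{i\psi},\qquad
|\psi|\le\psi_0<\pi/2,
\label{eq:phase}
\end{equation}
with a fixed sign and a continuous function $\psi$. Indeed,
$|\psi|\le\pi/4+\pi/8+o(1)$ as $n\to\infty$. We may also assume that $K\ne0$
and $|z|>2$ on $J$. Fix $R>\max_J|z|$.

\textit{A one-sided estimate.} Let $h(z)=\sum_{k\ge0}h_kz^{-k-1}$ be a finite
sum with real coefficients, and put $M=\max\{0,\max_J\re[Kh(z)]\}$. We claim
that
\begin{equation}
|h_k|\le CR^kM\qquad\text{for all }k,
\label{eq:coef}
\end{equation}
with $C$ independent of $h$.

As $\omega$ runs over $J$, the argument of $\zeta$ increases from $0$ to
$\pi$. This arc and its mirror image in the real axis form a Jordan curve
$\mathcal C$ around the origin. Regard $\psi$ as a function on the arc, and
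extend it to the mirror arc by $\psi(\bar\zeta)=-\psi(\zeta)$. Its values at
the two real points are immaterial.

Let $Z$ map the unit disc conformally onto the exterior of $\mathcal C$ in the
Riemann sphere, with $Z(0)=\infty$. By Carath\'eodory's theorem it extends to
a homeomorphism of the boundaries. Let $P$ be holomorphic in the disc, with
imaginary part equal to the Poisson integral of $\psi\circ Z$, and put
$f=e^P$. Since $|f|\le\re f/\cos\psi_0$, the circular means of $|f|$ are
bounded. So $f$ belongs to the Hardy space $H^1$ \cite{duren}.

With the sign of Eq.~\eqref{eq:phase}, define
\[
G=\pm f\,Z^j\,h\big((-1)^nZ^L\big).
\]
Because $j<L$, the factor multiplying $f$ is a polynomial in $1/Z$ without
constant term. Hence $G\in H^1$ and $G(0)=0$. By Eq.~\eqref{eq:phase}, at
almost every point of the unit circle that corresponds to $\zeta(\omega)$ or
to $\overline{\zeta(\omega)}$,
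\[
\re G=\frac{|f|\,|\zeta|^j}{|K|}\re[Kh(z)]\le C_1M|f| .
\]
The boundary values of $\re G$ have mean zero. The mean of $|\re G|$ is
therefore twice the mean of its positive part, and is at most $C_2M$. An $H^1$
function vanishing at the origin is the Schwarz integral of its boundary real
part \cite{duren}. It follows that on each compact subset of the disc, $|G|$
is at most a constant times $M$.

The circle of radius $R^{1/L}$ lies outside $\mathcal C$. Its preimage under
$Z$ is compact, and $|fZ^j|$ is bounded below on that preimage. Hence
$|h|\le C_3M$ on the circle of radius $R$. Cauchy's estimate gives
\eqref{eq:coef}.

\textit{Duality.} Consider the coefficient sequences of $p_\mu$, for spectra
on $J$ of mass at most $C\|p\|_R$. They form a convex set, which is compact in
the product topology by weak compactness of the measures. If $p$ were outside
this set, a finitely supported real sequence $(h_k)$ would separate them, so
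that
\[
\sum_kh_kp_k>\sup_\mu\int\re[Kh(z)]\,d\mu=C\|p\|_RM .
\]
This contradicts \eqref{eq:coef}.
\end{proof}

\subsection*{Four holding spectra}

Let $\mathcal E=\{1,\,-1,\,x-y,\,y-x\}$.

\begin{lemma}\label{lem:hold}
For each $\chi\in\mathcal E$ there is a spectrum $\mu_\chi$ with
$p_{\mu_\chi}=0$ and $\|q_{\mu_\chi}-\chi\|_2\le1/6$.
\end{lemma}

\begin{proof}
Take $J$, $R$ and $C$ from Lemma~\ref{lem:exact}, and let $\gamma>0$.
Lemma~\ref{lem:dense} gives a spectrum $\mu'$ with
$\|p_{\mu'}\|_R+\|q_{\mu'}-\chi\|_R<\gamma$. Lemma~\ref{lem:exact} gives
$\mu''$ on $J$, of mass at most $C\gamma$, with $p_{\mu''}=-p_{\mu'}$. For
$\mu_\chi=\mu'+\mu''$ we have $p_{\mu_\chi}=0$ and
\[
\|q_{\mu_\chi}-\chi\|_2\le\gamma+C\gamma\max_J\|q_\omega\|_2 .
\]
This is at most $1/6$ for small $\gamma$.
\end{proof}

We fix these four spectra and write $q_\chi=q_{\mu_\chi}$. \emph{The frequency
$\Omega$ of Theorem~\ref{thm:two} is the largest frequency in $J$ or in their
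supports.} It depends only on $\tau$, $\da$, $\dd$ and $A$. The next lemma
shows that the fixed error of $1/6$ does not limit the final accuracy.

\begin{lemma}\label{lem:series}
Every real polynomial $q(x,y)$ can be written as a series
\[
q=\sum_n\lambda_n\,q_{\chi_n}(x,y)\,g_n(x)g_n(y),
\]
convergent in $\|\cdot\|_1$, where $\lambda_n\ge0$, $\chi_n\in\mathcal E$, and
each $g_n$ is a polynomial with nonnegative coefficients.
\end{lemma}

\begin{proof}
Every series has a unique decomposition $q=\Sigma+(x-y)\Sigma'$ with $\Sigma$
and $\Sigma'$ symmetric in $x$ and $y$. Put
$\|q\|_*=\|\Sigma\|_1+\|\Sigma'\|_1$. For a monomial,
$\|x^ky^l\|_*=1+|k-l|/2\le2^{k+l}$. Hence
\[
\tfrac12\|q\|_1\le\|q\|_*\le\|q\|_2 .
\]
Since $g(x)g(y)$ is symmetric, we also have
$\|q\,g(x)g(y)\|_*\le\|q\|_*\|g\|_1^2$.

Suppose that $\|q\|_*<\infty$. Expand $\Sigma$ and $\Sigma'$ using
\[
\tfrac12(x^ky^l+x^ly^k)
=\tfrac12(x^k+x^l)(y^k+y^l)-\tfrac12x^ky^k-\tfrac12x^ly^l ,
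\]
and absorb the signs into elements of $\mathcal E$. This gives
$q=\sum\lambda_n\chi_n\,g_n(x)g_n(y)$, with $\lambda_n\ge0$, with $g_n$ of the
required kind, and with $\sum\lambda_n\|g_n\|_1^2\le3\|q\|_*$.

Now replace each $\chi_n$ by $q_{\chi_n}$. By Lemma~\ref{lem:hold} this leaves
a remainder whose norm $\|\cdot\|_*$ is at most
$\frac16\cdot3\|q\|_*=\frac12\|q\|_*$. Apply the same step to the remainder,
and repeat. The remainders tend to zero, and the terms produced satisfy
$\sum\lambda_n\|g_n\|_1^2\le6\|q\|_*$. The series therefore converges
absolutely to $q$.
\end{proof}

\section*{Appendix C: Construction of the protocols}

Fix $N$, $\wm$ and $v^0$. We prove Theorems~\ref{thm:two} and \ref{thm:one}
together, and call a protocol \emph{allowed} if it meets the restriction of
the theorem in question. A map $\Psi$ from a compact set
$\mathcal K\subset\cW$ to $\cW$ is \emph{attainable} if, for every $\eta>0$,
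some allowed protocol carries $(W,v^0,0)$ to within $\eta$ of
$(\Psi(W),v^0,0)$ for all $W\in\mathcal K$.

Uniform limits of attainable maps are attainable. So are compositions. To see
this, choose the protocol for the second map first. Its action on the compact
space of all states $(W,v,u)$ is uniformly continuous, so it is enough to make
the first protocol sufficiently accurate.

Let $\cF$ be the set of Lipschitz fields $F$ on $\cW$ such that $\Phi_F^t$ is
attainable on $\cW$ for all $t\ge0$. By Lemma~\ref{lem:stab}, $\cF$ is a
convex cone, and it contains every Lipschitz field that is a uniform limit of
its members. We must show that it contains all Lipschitz fields.

\subsection*{The basic fields}

\begin{lemma}\label{lem:basic}
For every real polynomial $q$, the field $X_q(\,\cdot\,,v^0)$ belongs to
$\cF$. In particular $\pm X_{kl}\in\cF$ for all $k,l$.
\end{lemma}

\begin{proof}
\textit{One fibre.} By Lemma~\ref{lem:dense} there are spectra with
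$(p_\mu,q_\mu)\to(0,q)$. With $(a,b)=(1,0)$, the fields \eqref{eq:symbols}
converge uniformly to $(X_q(W,v),0,0)$. Their flows converge by
Lemma~\ref{lem:stab}.

\textit{Two fibres.} By Lemma~\ref{lem:series} and the properties of $\cF$, it
suffices to treat the series $q_\chi\,g(x)g(y)$, where $g$ is a polynomial
with nonnegative coefficients. Its field is
\[
Y(W)=X_{q_\chi}\big(W,\,g(W)v^0\big).
\]
Fix $\delta>0$, let $\kappa>0$ be small, and start from $(W^0,v^0,0)$.

The first step copies $g(W^0)v^0$ into the second fibre. By
Lemma~\ref{lem:exact} there is a spectrum on $J$ with $p_\mu=g$. Apply it with
$(a,b)=(1,1)$ for a time $\kappa$. The state moves by $O(\kappa)$. Since
$\dot u=g(W)(v+u)$ has nonnegative entries, $u$ is not clipped when $\kappa$
is small. At the end of this step, uniformly in $W^0$,
\[
u=\kappa\,g(W^0)v^0+O(\kappa^2).
\]

In the second step, apply $\mu_\chi$ with $(a,b)=(0,1)$ for a time
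$\delta/\kappa^2$. By Eqs.~\eqref{eq:symbols}, $v$ and $u$ remain exactly
constant, while $W$ follows the clipped flow of
$\kappa^2X_{q_\chi}(W,u/\kappa)$.

Let $\Psi_\delta(W^0)$ be the result of following the clipped flow of
$X_{q_\chi}(\,\cdot\,,g(W^0)v^0)$ from $W^0$ for a time $\delta$. By
Lemma~\ref{lem:stab}, the state after the two steps converges uniformly to
$(\Psi_\delta(W^0),v^0,0)$ as $\kappa\to0$. Both steps use frequencies at most
$\Omega$, so $\Psi_\delta$ is attainable.

Along the path that defines $\Psi_\delta$, the driving field differs from $Y$
by $O(\delta)$. Lemma~\ref{lem:stab} therefore gives
$(\Psi_{t/n})^n\to\Phi_Y^t$ uniformly, and $Y\in\cF$.
\end{proof}

\subsection*{The Lie algebra}

\begin{lemma}\label{lem:lie}
The fields $X_{kl}$ of Eq.~\eqref{eq:Xkl} generate the Lie algebra of all
polynomial vector fields on the space of real $N\times N$ matrices with zero
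diagonal.
\end{lemma}

\begin{proof}
Let $\fg$ be the Lie algebra that they generate. The field $X_{kl}$ is
homogeneous of degree $k+l$. Bracketing with a constant field $S$ is the
directional derivative $\partial_S$. We write $\partial_{ij}$ for the constant
field along $w_{ij}$, and $e_i$ for the unit vectors of $\mathbb R^N$.

\textit{Constant fields.} The field $X_{00}$ is the constant matrix
\[
E=v^0(v^0)^{\mathsf T}-D,\qquad
D=\operatorname{diag}\big((v_1^0)^2,\dots,(v_N^0)^2\big).
\]
So $\fg$ contains the constant fields
\[
\partial_E^{\,k+l}X_{kl}=(k+l)!\,\off\big[(E^kv^0)(E^lv^0)^{\mathsf T}\big].
\]
By induction, $E^kv^0$ equals $(-D)^kv^0$ plus a combination of the vectors
$D^mv^0$ with $m<k$. The entries of $v^0$ are positive and distinct. By the
Vandermonde determinant, the vectors $E^kv^0$ with $0\le k<N$ are thus a basis
of $\mathbb R^N$. Hence $\fg$ contains every constant field.

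If $X$ is homogeneous of degree $m\ge n$, the part of $W\mapsto X(S+W)$ of
degree $n$ is $\partial_S^{\,m-n}X/(m-n)!$. Consequently, for any polynomial
$q$ and any matrix $S$ with zero diagonal, each homogeneous part of
$W\mapsto X_q(S+W,v^0)$ lies in $\fg$.

\textit{Powers of one weight.} Fix $k\ne j$, and list the neurons in an order
that begins with $k$ and ends with $j$. Let $S$ send each unit vector to the
next one in this order, with $Se_j=0$. Then $S^N=0$ and
$S^{N-1}=e_je_k^{\mathsf T}$.

For $n\ge1$, expand $(S+W)^{(n+1)N-1}$ into words. A nonzero word with $n'$
factors $W$ has $n'+1$ runs of $S$, each of length between $0$ and $N-1$. Its
length is thus at most $(n'+1)N-1$. This forces $n'\ge n$, and the only
nonzero word with $n'=n$ is
\[
S^{N-1}\big(WS^{N-1}\big)^n=w_{kj}^n\,e_je_k^{\mathsf T}.
\]
Since $v_k^0\ne0$, the vectors $S^lv^0$ with $0\le l<N$ are a basis. For any
$m\ne j$ we can therefore choose a polynomial $g$ with $g(S)v^0=e_m$. For
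$q=x^{(n+1)N-1}g(y)$, the part of $X_q(S+W,v^0)$ of degree $n$ is then
$v_k^0\,w_{kj}^n\,e_je_m^{\mathsf T}$. Exchanging $x$ and $y$ gives the
transposed matrix, in which we take $m=k$. Thus
\begin{equation}
w_{kj}^n\,\partial_{jm}\in\fg\quad(m\ne j),\qquad
w_{kj}^n\,\partial_{kj}\in\fg .
\label{eq:powers}
\end{equation}

\textit{All monomials.} We first show that $w_{kj}\partial_{lm}\in\fg$ for any
two different synapses $(k,j)$ and $(l,m)$. If $l=j$, this is contained in
\eqref{eq:powers}. Otherwise
$w_{kj}\partial_{lm}=[w_{kj}\partial_{jl},\,w_{jl}\partial_{lm}]$. Next, for
any polynomial $P$,
\[
[w_{kj}\partial_{lm},\,P\,\partial_{lm}]
=w_{kj}\,\frac{\partial P}{\partial w_{lm}}\,\partial_{lm}.
\]
Applied to a monomial containing $w_{lm}$, this bracket replaces one factor
$w_{lm}$ by $w_{kj}$, up to a nonzero constant. Starting from
$w_{lm}^n\partial_{lm}$, which lies in $\fg$ by \eqref{eq:powers}, we obtain
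$P\,\partial_{lm}$ for every monomial $P$ of degree $n$.
\end{proof}

\subsection*{Completion of the proof}

\begin{proof}[Proof of Theorems~\ref{thm:two} and \ref{thm:one}]
\textit{Away from the bounds.} Call a polynomial field \emph{reversible} if it
has the following property. Whenever its unclipped flow keeps a compact set
$\mathcal K$ in the interior of $\cW$ between times $0$ and $t$, for $t$ of
either sign, the time-$t$ map is attainable on $\mathcal K$. By
Lemma~\ref{lem:basic}, each $X_{kl}$ is reversible.

Real multiples of reversible fields are reversible. By the classical product
formulas, the flows of $Y_1+Y_2$ and $[Y_1,Y_2]$ are uniform limits of
compositions of short flows of $\pm Y_1$ and $\pm Y_2$. The approximating
paths converge uniformly to the limiting path, so they eventually stay in the
interior. The reversible fields therefore form a Lie algebra. By
Lemma~\ref{lem:lie}, every polynomial field is reversible.

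\textit{At the bounds.} The constant field $E=X_{00}$ has off-diagonal entries
$E_{ij}=v_i^0v_j^0>0$, and $\pm E\in\cF$. For small $\delta>0$ consider the
attainable map
\[
\Pi_\delta=\Phi_E^{\delta}\circ\Phi_{-E}^{2\delta}\circ\Phi_E^{\delta}.
\]
It sends each weight $w_{ij}$ to
$\max\{\delta E_{ij},\min\{w_{ij},\wm-\delta E_{ij}\}\}$. In other words, it
clips $W$ to a smaller box $\cW_\delta$ in the interior of $\cW$.

Let $F$ be a polynomial field, with unclipped flow $\phi^t$. For large $n$ the
map $\phi^{t_*/n}$ is attainable on $\cW_\delta$, because $F$ is reversible.
Hence
\[
\big(\Pi_\delta\circ\phi^{t_*/n}\big)^n\circ\Pi_\delta
\]
is attainable on $\cW$. Each of its $n$ steps adds $(t_*/n)F(W)+O(n^{-2})$ and
clips the result to $\cW_\delta$. By Lemma~\ref{lem:stab}, as $n\to\infty$
this map converges uniformly to the flow of $F$ clipped to $\cW_\delta$ and
started from $\Pi_\delta W^0$.

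Now rescale each coordinate affinely so that $\cW_\delta$ becomes $\cW$. The
rescaling commutes with clipping, and it changes both $F$ and the points of
the box by $O(\delta)$. By Lemma~\ref{lem:stab} again, these maps converge
uniformly to $\Phi_F^{t_*}$ as $\delta\to0$.

Thus $\cF$ contains every polynomial field. By the Weierstrass theorem and the
closure of $\cF$ under uniform limits, it contains every Lipschitz field.
\end{proof}

\end{document}
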